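# Linear Bandits with Delay as Loss Need Not Pay for the Maximum Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Wang and Luo (2025) study $n$-dimensional stochastic linear bandits in which a loss $u\in[0,1]$ is revealed after $Du$ rounds. Their regret overhead is linear in $D$ even when the optimal action has expected delay $d^\star=0$. Schlisselberg, Zhang and Mansour (2026) show that this is unavoidable when $n=\Omega(\log D)$. We show that it is avoidable whenever $n=o(\log D)$.

In the model of Zhang et al., where all vectors are nonnegative, we give an efficient algorithm with overhead $O(d^\star+n\log_2^n(4\sqrt nD))$. For fixed $n$ this is polylogarithmic in $D$, and the exponent cannot be lowered below $n-3$. If only the losses are assumed nonnegative, the overhead is $O(d^\star+D^{1-2/n}\log^{2/n}D)$ for $n\ge3$, and we prove a lower bound of $\Omega(d^\star+D^{1-2/n})$. All hidden constants are universal, and the overhead does not depend on the horizon. The polylogarithmic bound extends to i.i.d. action sets.

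## 1 Introduction

In many sequential decision problems, the loss of an action is the time it takes to finish. In this delay-as-loss model, a loss $u$ arrives after $Du$ rounds. For multi-armed bandits (MAB), Schlisselberg et al. (2025) show that the cost of delay is governed by the expected delay $d^\star$ of the optimal arm, which can be far smaller than $D$.

Zhang et al. (2025) extend the model to linear bandits with $K$ actions in dimension $n$ and horizon $T$. Their main theorem bounds the regret by $\tilde O(\min\{n^2/\Delta_{\min},n\sqrt T\})$ plus an overhead of order

$$
\log(d^\star)\cdot\min\{nd^\star\log(T/n)+D\Delta_{\max},\ D\Delta_{\max}\log(T/n)\},\tag{1}
$$

where $\Delta_{\min}$ and $\Delta_{\max}$ are the smallest and largest positive gaps. Both branches contain $D\Delta_{\max}$, the cost of learning nothing for $D$ rounds.

Schlisselberg et al. (2026, Theorem 6.1) prove a matching $\Omega(D)$ lower bound with $d^\star=0$. It requires $D\le10K$ and $K\le e^{n/100}$, so it leaves open what happens when the maximum delay is large relative to the size of the problem.

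**Contributions.** We answer this question.

- In Section 3, we replace (1) by $O(\min\{D\Delta_{\max},\,d^\star+\kappa\})$, where $\kappa$ is a covering quantity of the action set. In the model of Zhang et al., $\kappa$ is polylogarithmic in $D$ for fixed $n$. The delay-free term also improves, to a small-loss bound that is always $\tilde O(\min\{n/\Delta_{\min},\sqrt{nT}\})$.
- In Section 4, we obtain a polylogarithmic overhead for i.i.d. action sets. The delay-free term is $\tilde O(n\sqrt T)$, compared with their $\tilde O(n^{3/2}\sqrt T)$.
- In Section 5, we prove lower bounds for small as well as large dimension.

The table summarizes the overhead when $\Delta_{\max}$ is a constant and $n\ge4$.

| Model | Previous upper bound | Our upper bound | Our lower bound |
|---|---|---|---|
| Nonnegative vectors, fixed $n$ | linear in $D$ | $d^\star+\log^nD$ | $d^\star+\log^{n-3}D$ |
| Nonnegative losses, any $n$ | linear in $D$ | $d^\star+\min\{K\log D,\ D^{1-2/n}\log^{2/n}D\}$ | $d^\star+\min\{K,\ D^{1-2/n}\}$ |

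**Related works.** Lancewicki et al. (2021) study payoff-dependent delays in MAB and replace pending payoffs by extreme values, a device that we also use. Tang et al. (2024) and Schlisselberg et al. (2025) treat delays proportional to the payoff. Han (2026) uses per-arm blocks of doubling length for general reward-dependent delays.

For linear bandits with general loss-dependent delays, Schlisselberg et al. (2026) obtain an overhead of $\sqrt n$ times the largest expected delay. In our setting this equals $\sqrt n(d^\star+D\Delta_{\max})$. Their algorithm fixes an estimation sample and plays arbitrary active actions until enough of it arrives. We also fix a sample and wait, and our gain comes from what is played in the meantime.

Our elimination routine is standard phased elimination with optimal design (Lattimore and Szepesvári, 2020, Chapters 21–22), with estimate-dependent widths in the spirit of Sawarni et al. (2023). These tools account for the better delay-free term and for the branch $D\Delta_{\max}$. The branch $d^\star+\kappa$ is the main new result. To bound $\kappa$ we use the geometric grid of Papadimitriou and Yannakakis (2000) and a covering theorem of Arya et al. (2024). The contextual extension uses the reduction of Hanna et al. (2023), as Zhang et al. do.

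## 2 Preliminary

Logarithms are natural unless a base is shown, and $O(\cdot)$ and $\Omega(\cdot)$ hide only universal constants. Let $\mathbb B_+=\{x\in\mathbb R_+^n:\|x\|_2\le1\}$.

**Non-contextual linear bandits.** The learner knows $T\ge2$, $D$, a set $\mathcal A\subset\mathbb R^n$ of $K$ actions, and a set $\Theta$ containing the unknown parameter $\theta$. Each action $a$ has a fixed loss distribution on $[0,1]$ with mean $\mu_a=\langle a,\theta\rangle$. In round $t$, the learner picks $a_t$ and a loss $u_t$ is drawn independently from its distribution. The pair $(t,u_t)$ is revealed at the end of round $t+\lceil Du_t\rceil$.

We take $D\ge2$ to be an integer. This loses nothing for upper bounds, since a learner can simulate a larger $D$ by holding back observations.

Let $\mu^\star=\min_a\mu_a$, $d^\star=D\mu^\star$, $\Delta_a=\mu_a-\mu^\star$, and $\mathrm{Reg}=\mathbb E\sum_{t\le T}\Delta_{a_t}$. We consider two models.

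- In the *orthant model* of Zhang et al. (2025), $\mathcal A\subset\mathbb B_+$ and $\Theta=\mathbb B_+$. We first discard every action that is coordinatewise at least as large as another action. This preserves $\mu^\star$ and does not increase $K$, $\Delta_{\max}$ or $1/\Delta_{\min}$.
- In the *general model*, as in Schlisselberg et al. (2026), $\Theta=\{\theta:\langle a,\theta\rangle\in[0,1]\ \forall a\in\mathcal A\}$.

**Contextual linear bandits.** Here $\theta\in\mathbb B_+$, and $a_t$ is chosen from a finite set $\mathcal A_t\subset\mathbb B_+$ that is drawn i.i.d. from an unknown distribution and shown to the learner. Regret is measured against $\sum_t\min_{a\in\mathcal A_t}\langle a,\theta\rangle$.

**Concentration.** Let $X$ be a sum of independent $[0,1]$-valued variables. Chernoff's bounds give $\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$, and $\Pr(X\ge2M)\le e^{-M/3}$ for any $M\ge\mathbb EX$.

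Bernstein's inequality concerns $h$ i.i.d. variables that have variance at most $v$ and lie within $b$ of their mean. With probability at least $1-2e^{-\beta}$, their average is within $\sqrt{2v\beta/h}+2b\beta/(3h)$ of the mean.

## 3 First Step: Non-Contextual Linear Bandits

**Challenges.** A linear estimate of a good action's loss uses observations of bad actions, and these can take $D$ rounds to arrive. Before then, the learner sees only truncated losses, whose means are not linear in the action. To avoid paying $D\Delta_{\max}$, it must play well before linear estimation is possible.

**Our ideas.** During $O(D)$ rounds, any action with loss $O(\mu^\star)$ costs only $O(d^\star)$. A constant-factor approximation is therefore enough at first. Because losses are nonnegative, a small set of representatives approximates all actions in this multiplicative sense, and each representative can be tested on its own.

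**Definition 3.1.** Actions $a,b$ are *$\epsilon$-close* if, for all $\theta\in\Theta$,

$$\langle a,\theta\rangle\le12(\langle b,\theta\rangle+\epsilon)\quad\text{and}\quad\langle b,\theta\rangle\le12(\langle a,\theta\rangle+\epsilon).$$

Let $N(\epsilon)$ be the least number of cells in a partition of $\mathcal A$ into sets of pairwise $\epsilon$-close actions. Define

$$\kappa=\inf_{0<\epsilon\le1}\{D\epsilon+N(\epsilon)\log D\}.$$

**Proposition 3.2.** The following bounds hold.

1. In both models, $\kappa\le K\log D$.
2. In both models, $\kappa=O(D^{1-2/n}\log^{2/n}D)$ for $n\ge3$.
3. In the orthant model, $\kappa\le1+n\log_2^n(4\sqrt nD)$.

The proof is in Appendix A.1.

A maximal set $S_\epsilon\subseteq\mathcal A$ with no two distinct $\epsilon$-close members has size at most $N(\epsilon)$. By maximality, every $a$ is $\epsilon$-close to some $\phi(a)\in S_\epsilon$. Such a set can be found greedily in polynomial time. In the general model, closeness is tested by linear programming. In the orthant model, it means that $(a-12b)_+$ and $(b-12a)_+$ have Euclidean norm at most $12\epsilon$.

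The algorithm uses the parameters

$$\lambda=36\log D,\quad\beta=\log(2KT^2),\quad L=n\beta,\quad h_m=2^{m-1},\quad m_0=\lceil\log_2D\rceil+1.$$

Note that $D\le h_{m_0}<2D$. The first subroutine estimates the loss of every representative up to a constant factor, while incurring little more loss than the best one.

> **Algorithm 1: Probe$(S)$**
>
> Every $s\in S$ has a level $i_s$, initially $0$. At level $i$ it is assigned a batch of $2^i$ *test pulls*. It is *ready* until all these pulls have been made, and *waiting* afterwards.
>
> For $5D$ rounds:
> 1. If some arm is ready, make a test pull of a ready arm of lowest level.
> 2. Otherwise, pull an arm of highest level and ignore the resulting loss.
> 3. At the end of the round, consider each waiting arm $s$. Add the observed losses of its current batch to the number of pending losses in that batch. If the total is at most $\lambda$, increase $i_s$ by one.
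>
> Return $U_s=4\lambda2^{-i_s}$ for all $s\in S$.

The second subroutine is phased elimination. With Section 4 in mind, we let the feature vector $x_{m,a}$ of arm $a$ depend on the epoch $m$. In this section, $x_{m,a}=a$.

> **Algorithm 2: Elim$(X,m_1)$**
>
> Set $X_{m_1}=X$. For $m=m_1,m_1+1,\dots$:
> 1. Find a distribution $\nu$ on $X_m$ such that, with $\Sigma=\sum_b\nu(b)x_{m,b}x_{m,b}^\top$, every $a\in X_m$ has $x_{m,a}\in\operatorname{range}\Sigma$ and $x_{m,a}^\top\Sigma^+x_{m,a}\le2n$.
> 2. Play $2^m$ arms $b_1,b_2,\dots$ drawn i.i.d. from $\nu$. Call their losses $y_1,y_2,\dots$.
> 3. If $m<m_0$, pause for $D$ rounds.
> 4. With $\eta_m=L/h_m$, compute
> $$\hat\mu_a=\frac1{h_m}\sum_{j\le h_m}x_{m,a}^\top\Sigma^+x_{m,b_j}\,y_j,\qquad r_m=9\sqrt{\eta_m\max_{a\in X_m}|\hat\mu_a|}+48\eta_m.$$
> 5. Set $X_{m+1}=\{a\in X_m:\hat\mu_a\le\min_{b\in X_m}\hat\mu_b+2r_m\}$.

Here $\Sigma^+$ is the pseudoinverse. By the Kiefer–Wolfowitz theorem, step 1 is feasible even with $n$ in place of $2n$, and the bound $2n$ is attainable in polynomial time (Lattimore and Szepesvári, 2020, Chapter 21). Every loss used in step 4 is at least $D$ rounds old, so it has arrived.

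The full algorithm fills the pauses of one elimination run with a second run, which starts from the output of Probe.

> **Algorithm 3: Phased Elimination with Probing**
>
> Choose $\epsilon\in\{2^{-j}:0\le j\le m_0\}$ to minimize $D\epsilon+|S_\epsilon|\log D$. Let $S=S_\epsilon$ and $N=|S|$.
>
> *Main thread.* Run Elim$(\mathcal A,1)$.
>
> *Side thread*, run only during the pauses of the main thread:
> 1. Run Probe$(S)$, and let $U_{\min}=\min_sU_s$.
> 2. Set $\mathcal A'=\{a:U_{\phi(a)}\le192(U_{\min}+\epsilon)+4N\lambda/D\}$.
> 3. Run Elim$(\mathcal A',m_0)$.

Each thread uses only its own losses. The side thread counts only its own rounds, and it is handed a loss $u$ after $\lceil Du\rceil$ of them. The loss has always arrived by then, so the side thread behaves exactly as if it were never interrupted.

**Theoretical performance.**

**Theorem 3.3.** In both models, Algorithm 3 guarantees

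$$\mathrm{Reg}=O\big(\min\{V_1,V_2\}+\min\{D\Delta_{\max},\ d^\star+\kappa\}\big),$$

where $L=n\log(2KT^2)$ and

$$V_1=\frac{\mu^\star L}{\Delta_{\min}}+L\log\Big(1+\frac1{\Delta_{\min}}\Big),\qquad V_2=\sqrt{\mu^\star LT}+L\log\Big(1+\frac TL\Big).$$

We have $V_1\le2L/\Delta_{\min}$ and $V_2\le2\sqrt{LT}$. So, up to a universal constant, the bound is never worse than that of Zhang et al. (reading their logarithms as at least one).

The difference can be exponential. In the orthant model, fix $n$, let $K$ and $T\ge D$ be polynomial in $D$, and let $\mu^\star\le1/T$ with $\Delta_{\max}$ constant. Then (1) is at least of order $D$, while Theorem 3.3 bounds the *total* regret by a polynomial in $\log D$.

### 3.1 Analysis

**Step 1: Probing.**

**Lemma 3.4.** Let $S$ be a set of $N$ arms with fixed loss distributions on $[0,1]$, and let $\mu^\circ=\min_{s\in S}\mu_s$. With probability at least $1-15/D^2$, Probe$(S)$ satisfies

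$$\sum_{t\le5D}\mu_{a_t}\le112D\mu^\circ+16N\lambda,\qquad\mu_s\le U_s\le16\mu_s+\frac{4N\lambda}D\quad\forall s\in S.$$

*Proof.* Let $p_i=\lambda2^{-i}/4$, so that $U_s=16p_{i_s}$. For a loss $u$ of arm $s$, define the upper quantile

$$q_s(p)=\min\{x\ge0:\Pr(u>x)\le p\}.$$

It is nonincreasing, and $\int_0^\infty q_s(p)\,dp=\mu_s$. Therefore

$$p\,q_s(p)\le\mu_s,\qquad\sum_{i\ge0}p_iq_s(p_i)\le2\sum_{i\ge0}\int_{p_{i+1}}^{p_i}q_s(p)\,dp\le2\mu_s.\tag{2}$$

Call level $i$ *light* for $s$ if $\mu_s\le p_i$.

*The good event.* We may draw all losses of a batch at its first pull. Let $Y$ be the sum of the losses in a level-$i$ batch of arm $s$. Given the past, Chernoff's bounds show that each of the following fails with probability at most $e^{-\lambda/12}=D^{-3}$:

- (a) If $2^i\mu_s\ge2\lambda$, then $Y>\lambda$.
- (b) If $i$ is light for $s$, then $Y\le\lambda/2$.
- (c) At most $\lambda/2$ losses in the batch exceed $q_s(p_i)$.

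At most $5D$ batches are started. So with probability at least $1-15/D^2$, all of them satisfy (a)–(c). We assume this from now on, and note two consequences.

First, at all times,

$$\mu_s\le4\lambda2^{-i_s}=16p_{i_s}.\tag{3}$$

This is trivial at level $0$. At a higher level, the preceding batch passed the test in step 3. Its sum is then at most $\lambda$, and (a) applies.

Second, if $i$ is light for $s$, then

$$s\text{ begins at most }Dq_s(p_i)+1\text{ rounds waiting at level }i.\tag{4}$$

Indeed, $\lceil Dq_s(p_i)\rceil$ rounds after the last pull of the batch, at most $\lambda/2$ of its losses are pending, by (c). The observed losses sum to at most $\lambda/2$, by (b). So the batch has passed the test by then.

*Total loss.* Arm $s$ receives fewer than $2^{i_s+1}$ test pulls. By (3), their means sum to at most $8\lambda$.

Let $s^\circ$ be a best arm in $S$. In a round without a test pull, $s^\circ$ is waiting at some level $i$. The arm played has level at least $i$, so its mean is at most $16p_i$ by (3). If $i$ is not light for $s^\circ$, this is below $16\mu^\circ$, and such rounds contribute at most $80D\mu^\circ$. By (4) and (2), the light levels contribute at most

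$$\sum_{i\ge0}16p_i\big(Dq_{s^\circ}(p_i)+1\big)\le32D\mu^\circ+8\lambda.$$

Adding the three contributions proves the first claim.

*Accuracy.* The lower bound on $U_s$ is (3). For the upper bound, let $j$ be the final level of $s$. Suppose that $\mu_s\le p_j$ and $N2^j\le D$.

All levels up to $j$ are then light for $s$. By (4) and (2), the number of rounds that $s$ begins waiting is at most

$$\sum_{i\le j}\Big(\frac{D\mu_s}{p_i}+1\Big)\le2D+j+1\le3D.$$

In every other round $s$ is ready, so some arm receives a test pull at a level at most $j$. There are fewer than $N2^{j+1}\le2D$ such pulls. This accounts for fewer than $5D$ rounds, a contradiction.

Hence $p_j<\mu_s$ or $2^j>D/N$, which gives $U_s\le\max\{16\mu_s,\,4N\lambda/D\}$. ∎

**Step 2: Pruning.**

**Lemma 3.5.** Suppose that every arm $a$ satisfies $\mu_a\le12(\mu_{\phi(a)}+\epsilon)$ and $\mu_{\phi(a)}\le12(\mu_a+\epsilon)$. On the event of Lemma 3.4, the set $\mathcal A'$ contains every optimal arm, and each $a\in\mathcal A'$ has $D\mu_a=O(d^\star+D\epsilon+N\lambda)$.

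*Proof.* For an optimal arm $a^\star$, Lemma 3.4 gives

$$\mu^\star\le U_{\min}\le U_{\phi(a^\star)}\le192(\mu^\star+\epsilon)+4N\lambda/D.$$

So $a^\star\in\mathcal A'$, and the threshold defining $\mathcal A'$ is $O(\mu^\star+\epsilon+N\lambda/D)$. The claim follows from $\mu_a\le12(U_{\phi(a)}+\epsilon)$. ∎

**Step 3: Elimination.** Call the features *accurate* if, for all arms $a$ and all epochs $m$ that are used,

$$|\langle x_{m,a},\theta\rangle-\mu_a|\le\sqrt{2\mu_a\beta/h_m}+\beta/h_m.\tag{5}$$

In this section the left side is zero.

**Lemma 3.6.** Consider at most $K$ arms with fixed loss distributions on $[0,1]$, whose features $x_{m,a}$ are determined before epoch $m$. Run Elim$(X,m_1)$ for at most $T$ rounds. With probability at least $1-1/T$, the following holds. If the features are accurate and $X$ contains an optimal arm, then the gaps of the arms played by Elim sum to

$$O\Big(\min\{V_1,V_2\}+2^{m_1}\max_{a\in X}\Delta_a\Big).$$

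The proof is in Appendix A.2.

**Combining everything.** Write $V=\min\{V_1,V_2\}$, and note that $V=\Omega(1)$ and $\kappa\ge\log2$. Since $N(\cdot)$ is nonincreasing, rounding any scale up to the grid of Algorithm 3 shows that

$$D\epsilon+N\log D\le2\kappa+1=O(\kappa).$$

The side thread lasts at most $Dm_0$ rounds, and the main thread does not use its output. A failure of Lemma 3.4 therefore costs at most $15m_0/D=O(1)$ in expectation. Failures of Lemma 3.6 in the two threads cost at most $2$ in expectation.

When there is no failure, the regret has three parts.

- The main thread contributes $O(V)$, by Lemma 3.6 with $m_1=1$.
- Probe contributes at most $5D\Delta_{\max}$. Its contribution is also $O(d^\star+\kappa)$, by Lemma 3.4 and $\mu^\circ\le12(\mu^\star+\epsilon)$.
- The rest of the side thread contributes $O(V+D\max_{a\in\mathcal A'}\Delta_a)$, by Lemmas 3.5 and 3.6. The quantity $D\max_{a\in\mathcal A'}\Delta_a$ is at most $D\Delta_{\max}$, and it is $O(d^\star+\kappa)$ by Lemma 3.5.

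Cutting a thread short only decreases these sums. This proves Theorem 3.3. ∎

## 4 Extension to Contextual Linear Bandits

Assume $T\ge D$. For a shorter horizon, one can run the algorithm tuned for $T=D$.

Following Hanna et al. (2023), we treat greedy policies as arms. Let $\Theta'\subset\mathbb B_+$ be a $1/T$-cover of $\mathbb B_+$ of size $K\le(3T)^n$. Pulling arm $w\in\Theta'$ means playing $\pi_w(\mathcal A_t)\in\arg\min_{a\in\mathcal A_t}\langle a,w\rangle$, with a fixed rule for ties. Each arm then has a fixed loss distribution, with mean $\mu_w=\mathbb E\langle\pi_w(\mathcal A_t),\theta\rangle$. Its features are

$$x_{m,w}=\frac1{h_m}\sum_{t\le h_m}\pi_w(\mathcal A_t).$$

The new difficulty is that representatives must be chosen before good features are known. We handle it by probing twice, first over a grid of parameters and then over a grid of estimated features.

Let $k=\lceil\log_2(\sqrt nD)\rceil+1$. Split $[0,1]$ into the $k$ intervals

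$$[0,2^{1-k}],\quad(2^{1-k},2^{2-k}],\quad\dots,\quad(1/2,1].$$

Their products split $[0,1]^n$ into $k^n$ *boxes*. If $x$ and $y$ share a box, then $x_i\le2y_i+1/(\sqrt nD)$ for all $i$. Hence

$$\langle x,z\rangle\le2\langle y,z\rangle+1/D\qquad\forall z\in\mathbb B_+.\tag{6}$$

> **Algorithm 4: Contextual Phased Elimination with Probing**
>
> Play the first round arbitrarily. Then run Elim$(\Theta',1)$, filling its pauses with the following side thread:
> 1. Run Probe$(S_0)$, where $S_0$ has one member of $\Theta'$ from each box that meets $\Theta'$. Discard the output.
> 2. Group the arms $w$ by the box containing $x_{m_0,w}$. Let $S$ have one arm from each group, let $N=|S|$, and let $\phi(w)$ be the representative of $w$.
> 3. Run the side thread of Algorithm 3 on the arm set $\Theta'$, with this $S$ and $\phi$ and with $\epsilon=(\beta+1)/D$.

**Guarantees and analysis.** Define $\mu^\star=\mathbb E\min_{a\in\mathcal A_t}\langle a,\theta\rangle$ and $d^\star=D\mu^\star$. As in Zhang et al. (2025), let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest positive value and the largest value of $\mu_w-\mu^\star$ over $w\in\Theta'$.

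**Theorem 4.1.** Algorithm 4 guarantees

$$\mathrm{Reg}=O\Big(\min\{V_1,V_2\}+\min\big\{D\Delta_{\max},\ d^\star+\log_2^{n+1}(4\sqrt nD)\big\}\Big),$$

where $V_1,V_2$ are as in Theorem 3.3, with $L=O(n^2\log T)$. In particular, $V_2=O(n\sqrt{T\log T})$.

The proof is in Appendix B. Like the contextual algorithm of Zhang et al., Algorithm 4 enumerates $\Theta'$, so it is efficient only for fixed $n$.

## 5 Lower Bounds

The instances in this section are noiseless, and all their vectors have Euclidean norm at most one. Without delay, playing a basis would solve them with regret at most $n$. The bounds therefore isolate the cost of delay.

**Theorem 5.1.** Let $n\ge3$, $K\ge2$, $T\ge D$ and $d^\star\in[0,D/3]$. For every algorithm, there is an instance of the general model with at most $K$ actions and optimal expected delay $d^\star$ on which

$$\mathrm{Reg}\ge\frac{d^\star+\min\{K,\ D^{1-2/n}\}}{264}.$$

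For $K\ge D^{1-2/n}$, this matches the overhead of Theorem 3.3 within a factor $O(\log^{2/n}D)$. That factor is a universal constant once $n\ge\log\log D$. For smaller $K$, the bounds match within $O(\log D)$.

When $n=\Omega(\log D)$ and $K=\Omega(D)$, we recover the $\Omega(D)$ bound of Schlisselberg et al. (2026).

**Theorem 5.2.** Let $n\ge4$, $C\ge1$ and $T\ge D$. For every algorithm, there is an instance of the orthant model on which

$$\mathrm{Reg}\ge Cd^\star+\frac1{64}\min\left\{\sqrt D,\ \frac1n\Big(\frac{\log D}{2\log(16Cn)}\Big)^{n-3}\right\}.$$

So whatever constant multiplies $d^\star$, the power of $\log D$ must grow with the dimension. The proofs are in Appendix C.

## 6 Conclusion

With delay as loss, a linear bandit learner can pay a constant multiple of the optimal action's delay, plus the cost of searching a multiplicative cover of the actions. For fixed dimension, this search costs about $D^{1-2/n}$ in general and is polylogarithmic in $D$ for nonnegative vectors.

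Two gaps remain. In the general model, our bounds differ by logarithmic factors. In the orthant model, we locate the exponent of $\log D$ only between $n-3$ and $n$.

## References

- S. Arya, G. D. da Fonseca and D. M. Mount. Economical convex coverings and applications. *SIAM Journal on Computing*, 2024.
- Z. Han. Regret without optimal-arm feedback under reward-dependent delays. arXiv:2611.11494, 2026.
- O. A. Hanna, L. Yang and C. Fragouli. Contexts can be cheap: Solving stochastic contextual bandits with linear bandit algorithms. *COLT*, 2023.
- T. Lancewicki, S. Segal, T. Koren and Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*, 2021.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.
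- A. Sawarni, S. Pal and S. Barman. Nash regret guarantees for linear bandits. arXiv:2310.02023, 2023.
- O. Schlisselberg, I. Cohen, T. Lancewicki and Y. Mansour. Delay as payoff in MAB. *AAAI*, 2025.
- O. Schlisselberg, M. Zhang and Y. Mansour. Near-optimal stochastic linear bandits with delay. arXiv:2606.16656, 2026.
- Y. Tang, Y. Wang and Z. Zheng. Stochastic multi-armed bandits with strongly reward-dependent delays. *AISTATS*, 2024.
- M. Zhang, Y. Wang and H. Luo. Contextual linear bandits with delay as payoff. *ICML*, 2025. arXiv:2502.12528.

## A Omitted Details in Section 3

### A.1 Proof of Proposition 3.2

Part 1 follows from $N(\epsilon)\le K$ by letting $\epsilon\to0$.

For part 3, use the boxes of Section 4, indexed by $\{1,\dots,k\}^n$. By (6), actions in the same box are $1/D$-close.

Suppose the indices of two occupied boxes differed by a positive multiple of $(1,\dots,1)$. Then one action would be coordinatewise larger than another, which the preprocessing in Section 2 excludes. So each diagonal of the index set has at most one occupied box. Every diagonal starts at an index with some coordinate equal to $1$, so there are at most $nk^{n-1}$ diagonals. Since $\log D\le k\le\log_2(4\sqrt nD)$,

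$$\kappa\le1+nk^{n-1}\log D\le1+n\log_2^n(4\sqrt nD).$$

For part 2, we use the following result.

**Lemma A.1** (Arya et al., 2024). There is a universal constant $c_0$ with the following property. Let $P\subset\mathbb R^\ell$, $\ell\ge2$, be a convex body with centroid at the origin, and let $0<\delta\le1/4$. Then $P$ is covered by at most $c_0^\ell\delta^{-(\ell-1)/2}$ centrally symmetric convex bodies, each of which remains in $(1+\delta)P$ when dilated by a factor $2$ about its center.

It suffices to treat the general model, whose parameter set is larger. On the span of $\mathcal A$, define the seminorm $\|x\|=\sup_{\theta\in\Theta}|\langle x,\theta\rangle|$. All actions have $\|a\|\le1$.

*Forming groups.* The actions with $\|a\|\le\epsilon$ form one cell. Every other action lies in a shell $\{a:r/2<\|a\|\le r\}$, where $r=2^{-j}\in(\epsilon,1]$. By the usual volume bound, a maximal $r/4$-separated subset of a shell has at most $9^n$ points. So the shell splits into at most $9^n$ groups, each within distance $r/4$ of some action $a_0$ in the shell.

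Fix a group, and choose $\theta_0\in\Theta$ with $\langle a_0,\theta_0\rangle>r/2$. Every $a$ in the group has $\langle a,\theta_0\rangle\in(r/4,r]$. The normalized points $\bar a=a/\langle a,\theta_0\rangle$ lie in an affine hyperplane. Let $P$ be their convex hull. For each $\theta\in\Theta$, the affine function $f=\langle\cdot,\theta\rangle$ takes values in $[0,4]$ on $P$.

If $\dim P<n-1$, replace $P$ by its product with a cube so that the dimension becomes $n-1$, and let $f$ ignore the new coordinates. Use affine coordinates centered at the centroid of $P$.

*Splitting a group into cells.* Apply Lemma A.1 with $\delta=\epsilon/(4r)$. For $x\in P$,

$$f((1+\delta)x)=(1+\delta)f(x)-\delta f(0)\ge-\epsilon/r.$$

Thus $g=f+\epsilon/r$ is nonnegative on $(1+\delta)P$.

If $x$ lies in a covering body with center $z$, then both points $z\pm2(x-z)$ lie in $(1+\delta)P$. Evaluating $g$ at them gives $g(z)/2\le g(x)\le3g(z)/2$. So whenever $\bar a$ and $\bar b$ lie in the same body,

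$$\langle a,\theta\rangle\le r\,g(\bar a)\le3r\,g(\bar b)\le12\langle b,\theta\rangle+3\epsilon.$$

The covering does not depend on $\theta$, so $a$ and $b$ are $\epsilon$-close.

*Counting.* For $n\ge3$, the sum over shells is geometric with ratio at most $2^{-1/2}$. Hence, for a universal constant $c_1$,

$$N(\epsilon)\le1+\sum_r9^nc_0^{n-1}(4r/\epsilon)^{(n-2)/2}\le c_1^n\epsilon^{-(n-2)/2}.$$

Take $\epsilon=c_1^2(D^{-1}\log D)^{2/n}$. If $\epsilon\le1$, then $N(\epsilon)\log D\le D\epsilon$. If $\epsilon>1$, then $N(1)=1$ gives $\kappa\le2D$. In both cases,

$$\kappa\le2D\epsilon=2c_1^2D^{1-2/n}\log^{2/n}D.\qquad∎$$

### A.2 Proof of Lemma 3.6

*One epoch.* Condition on the past at the start of epoch $m$, and drop the index $m$ from the features and from $\eta_m$. Let $\bar\mu=\max_{a\in X_m}\mu_a$ and $c_{ab}=x_a^\top\Sigma^+x_b$. The choice of $\nu$ gives

$$|c_{ab}|\le2n,\qquad\sum_b\nu(b)c_{ab}^2=c_{aa}\le2n,\qquad\sum_b\nu(b)c_{ab}x_b=x_a.$$

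The summands of $\hat\mu_a$ are i.i.d. and bounded by $2n$ in absolute value. Since $y_j^2\le y_j$, their second moment is at most $2n\bar\mu$. By Bernstein's inequality,

$$|\hat\mu_a-\mathbb E\hat\mu_a|\le2\sqrt{\bar\mu\eta}+8\eta/3.$$

This holds for all arms and epochs with probability at least $1-2KTe^{-\beta}=1-1/T$. The rest of the proof is deterministic.

Let $\xi_a=\mu_a-\langle x_a,\theta\rangle$. Then $\mathbb E\hat\mu_a-\mu_a=\sum_b\nu(b)c_{ab}\xi_b-\xi_a$. By Cauchy–Schwarz and (5), this has absolute value at most

$$(1+\sqrt{2n})\max_{b\in X_m}|\xi_b|\le3.5\sqrt{\bar\mu\eta}+2.5\eta.$$

Consequently, for all $a\in X_m$,

$$|\hat\mu_a-\mu_a|\le6(\sqrt{\bar\mu\eta}+\eta)\le\bar\mu/2+24\eta.\tag{7}$$

Let $B=\max_{a\in X_m}|\hat\mu_a|$. By (7), $\bar\mu\le2B+48\eta$ and $B\le3\bar\mu/2+24\eta$. Substituting the first inequality into the middle term of (7) gives $|\hat\mu_a-\mu_a|\le r_m$. The second gives $r_m=O(\sqrt{\bar\mu\eta}+\eta)$. So an optimal arm in $X_m$ survives, and every survivor has gap at most $4r_m$.

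*The recursion.* Let $G_m=\max_{a\in X_m}\Delta_a$, so that $\bar\mu=\mu^\star+G_m$. By the AM–GM inequality, there is a universal constant $c\ge1$ such that

$$G_{m+1}\le4r_m\le\frac{G_m}8+\frac{\gamma_m}2\le\max\Big\{\frac{G_m}4,\gamma_m\Big\},\qquad\gamma_m=c\max\{\sqrt{\mu^\star\eta_m},\eta_m\}.$$

Since $\gamma_{m-1}\le2\gamma_m$, induction gives $G_{m+1}\le\max\{4^{m_1-m-1}G_{m_1},\gamma_m\}$. Also, $G_{m+1}$ is either zero or in $[\Delta_{\min},1]$. Therefore

$$G_{m+1}\le4^{m_1-m-1}G_{m_1}+\min\{1,\gamma_m\}\,\mathbf 1\{\gamma_m\ge\Delta_{\min}\}.$$

*Summing over epochs.* Epoch $m+1$ starts only if $2^m\le T$. So the sum of the gaps is at most

$$2^{m_1+1}G_{m_1}+2\sum_{m:\ 2^m\le T,\ \gamma_m\ge\Delta_{\min}}2^m\min\{1,\gamma_m\}.$$

Split the last sum according to which term attains the maximum in $\gamma_m$.

- If $\gamma_m=c\sqrt{\mu^\star\eta_m}$, the summand is $O(\sqrt{\mu^\star L2^m})$, and $2^m\le\min\{T,\,2c^2\mu^\star L/\Delta_{\min}^2\}$. These terms sum to $O(\min\{\sqrt{\mu^\star LT},\,\mu^\star L/\Delta_{\min}\})$.
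- If $\gamma_m=c\eta_m$, the summand is $\min\{2^m,2cL\}$, and $2^m\le\min\{T,\,2cL/\Delta_{\min}\}$. These terms sum to $O(L\log(1+\min\{T/L,\,1/\Delta_{\min}\}))$.

Together they are $O(\min\{V_1,V_2\})$. ∎

## B Omitted Details in Section 4

*Proof of Theorem 4.1.* If $L>T$, then $\min\{V_1,V_2\}=\Omega(T)$ and there is nothing to prove. So assume $L\le T$. Then $\min\{V_1,V_2\}=\Omega(L)$, and additive $O(L)$ terms can be absorbed.

*Features.* In both threads, at least $h_m$ rounds of the game precede epoch $m$. In the main thread, this holds because $1+\sum_{1\le j<m}2^j\ge h_m$. In the side thread, it holds because the first Probe lasts $5D>h_{m_0}$ rounds and epoch $m-1$ lasts $h_m$ rounds.

The variables $\langle\pi_w(\mathcal A_t),\theta\rangle$ are i.i.d. in $[0,1]$, with mean $\mu_w$ and variance at most $\mu_w$. By Bernstein's inequality and a union bound, (5) holds with probability at least $1-1/T$. We assume that it does.

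*The first Probe.* Let $w_0\in\Theta'$ be within $1/T$ of $\theta$, and let $w\in S_0$ share its box. By (6) and $T\ge D$, every $a\in\mathbb B_+$ satisfies

$$\langle a,\theta\rangle\le2\langle a,w\rangle+2/D,\qquad\langle a,w\rangle\le2\langle a,\theta\rangle+3/D.$$

Apply the first inequality to $\pi_w(\mathcal A_t)$ and the second to an optimal action of $\mathcal A_t$. Since $\pi_w$ minimizes $\langle\cdot,w\rangle$, we get $\mu_w\le4\mu^\star+8/D$. On the event of Lemma 3.4, the first Probe therefore has regret

$$O(\min\{D\Delta_{\max},\ d^\star+k^n\log D\}).$$

*The second Probe.* Write $x_w=x_{m_0,w}$. Since $h_{m_0}\ge D$, (5) implies

$$|\langle x_w,\theta\rangle-\mu_w|\le\mu_w/2+2\beta/D.$$

If $x_w$ and $x_v$ share a box, then (6) gives

$$\mu_w\le2\langle x_w,\theta\rangle+\frac{4\beta}D\le4\langle x_v,\theta\rangle+\frac{4\beta+2}D\le6\mu_v+\frac{12\beta+2}D\le12(\mu_v+\epsilon).$$

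So the hypothesis of Lemma 3.5 holds, with $N\le k^n$ and $D\epsilon=O(L)$.

The final argument of Section 3.1 now applies, including its treatment of failure events. Since $k^n\log D\le\log_2^{n+1}(4\sqrt nD)$, it proves the claimed bound with $\mu'=\min_{w\in\Theta'}\mu_w$ in place of $\mu^\star$, both in the regret and in the gaps.

*Changing the benchmark.* We have $\mu^\star\le\mu'\le\mu_{w_0}\le\mu^\star+2/T$. If $\mu'=\mu^\star$, the proof is complete.

Otherwise $\Delta_{\min}\le2/T$, and hence

$$V_1\ge L\big(\mu^\star T/2+\log(1+T/2)\big)=\Omega(V_2).$$

So only the bound with $V_2$ is needed. Replacing $\mu'$ by $\mu^\star$ changes the regret by at most $2$, the optimal delay by at most $2$, and $V_2$ by at most $\sqrt{2L}$. It can only increase the largest gap. The theorem follows. ∎

## C Omitted Details in Section 5

Both proofs hide the optimal action among actions whose feedback arrives too late to help. This is in the spirit of the lower bounds of Schlisselberg et al. (2025, 2026).

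**Lemma C.1.** Consider distinct actions $a_1,\dots,a_M$ and noiseless instances $\theta_1,\dots,\theta_M$. Let $0<\tau\le T$, and suppose that:

1. under $\theta_j$, the action $a_j$ is optimal with loss $\mu^\star$, and $D\langle a_i,\theta_j\rangle\ge\tau$ for all $i\ne j$;
2. the gap of every action, averaged over the $M$ instances, is at least $1/4$;
3. either $\tau\le M/8$ or $\tau\le D\mu^\star$.

Then every algorithm has regret at least $\tau/8$ on some instance.

*Proof.* Fix the algorithm's random seed. Let $b_1,\dots,b_{\lceil\tau\rceil}$ be the actions it plays if it receives no feedback.

A loss with delay at least $\tau$ arrives too late to affect these rounds. So if $\tau\le D\mu^\star$, the algorithm plays this sequence on every instance. Otherwise, it plays this sequence on $\theta_j$ unless $a_j\in\{b_1,\dots,b_{\lceil\tau\rceil-1}\}$. That excludes at most a fraction $\tau/M\le1/8$ of the instances.

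Gaps lie in $[0,1]$, so each of these rounds has average regret at least $1/4-1/8$. Summing over the rounds and averaging over the seed proves the claim. ∎

*Proof of Theorem 5.1.* Let $Q=D^{1-2/n}$ and $\rho=D^{-1/n}/2$. By comparing volumes, a maximal $\rho$-separated subset of the ball of radius $1/2$ in $\mathbb R^{n-2}$ has at least $(2\rho)^{-(n-2)}=Q$ points. Keep $\min\{\lfloor K/2\rfloor,\lceil Q\rceil\}$ of them.

Let $W\subset\mathbb R^{n-1}$ consist of the unit vectors $\pm(y,\sqrt{1-\|y\|_2^2})$ for the kept points $y$. Then $W=-W$, the set $W$ is $\rho$-separated, and $M=|W|$ satisfies $\min\{K,Q\}/2\le M\le K$.

With $\mu^\star=d^\star/D\le1/3$, define for $v,w\in W$

$$a_v=\frac{(1,v)}{\sqrt2},\qquad\theta_w=\sqrt2\Big(\mu^\star+\frac14,\ -\frac w4\Big).$$

These vectors have norm at most one, and

$$\langle a_v,\theta_w\rangle=\mu^\star+\frac{1-\langle v,w\rangle}4=\mu^\star+\frac{\|v-w\|_2^2}8\in[0,1].$$

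Since $W=-W$, every action has average gap $1/4$. Every suboptimal action has delay at least $d^\star+D\rho^2/8=d^\star+Q/32$. Lemma C.1 therefore applies with

$$\tau=\max\Big\{d^\star,\ \frac{\min\{K,Q\}}{32}\Big\}\ge\frac{d^\star+\min\{K,Q\}}{33}.\qquad∎$$

*Proof of Theorem 5.2.* Let $R$ be the minimum in the statement, and set

$$\ell=n-2,\quad q=16Cn,\quad J=1+\Big\lfloor\frac{\log D}{2\log q}\Big\rfloor,\quad\tau=\frac R4,\quad\mu^\star=\frac\tau{16CD}.$$

The coordinate sums of vectors in $\{0,\dots,J-1\}^\ell$ take at most $\ell J$ values. So some set $Z$ of such vectors with a common sum has $|Z|\ge J^{n-3}/n\ge R$.

Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. For $z\in Z$ and $\sigma\in\{1,2\}$, define

$$a_{z,\sigma}=\Big(\frac{(q^{-z_i})_{i\le\ell}}{\sqrt{2\ell}},\ \frac{e_\sigma}{\sqrt2}\Big),\qquad\theta_{z,\sigma}=\Big(\frac{2\mu^\star(q^{z_i})_{i\le\ell}}{\sqrt{2\ell}},\ \frac{e_{3-\sigma}}{\sqrt2}\Big).$$

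Since $q^{J-1}\le\sqrt D$ and $\mu^\star\le1/(64\sqrt D)$, all these vectors lie in $\mathbb B_+$. The losses are

$$\langle a_{y,\sigma'},\theta_{z,\sigma}\rangle=\frac{\mu^\star}\ell\sum_{i\le\ell}q^{z_i-y_i}+\frac12\mathbf 1\{\sigma'\ne\sigma\}.$$

If $y=z$, the first term equals $\mu^\star$. If $y\ne z$, the common coordinate sum forces $z_i\ge y_i+1$ for some $i$. The first term is then at least $q\mu^\star/\ell\ge16C\mu^\star=\tau/D$. If $\sigma'\ne\sigma$, the delay is at least $D/2\ge\tau$. This verifies condition 1 of Lemma C.1.

The second term gives every action an average gap of at least $1/4$, which is condition 2. Condition 3 holds because $M=2|Z|\ge8\tau$.

Since $Cd^\star=\tau/16$, Lemma C.1 yields an instance with

$$\mathrm{Reg}\ge\frac\tau8=Cd^\star+\frac R{64}.\qquad∎$$
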